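# Subexponential-time community detection at the Kesten–Stigum threshold of the sparse assortative blockmodel with five or more communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assortative stochastic blockmodel with $K$ equally likely communities, bounded average degree $d>1$ and known parameters. At the Kesten–Stigum threshold, the non-backtracking spectrum has no informative outlier. We prove that for every fixed $K\ge5$ the communities can nevertheless be weakly recovered, with high probability, in time $\exp(O(n^b))$ for every $b>b_K$. The exponent $b_K$ is explicit, is below $0.95$, and tends to $1/3$ as $K\to\infty$. At distance $\varepsilon\to0$ below the threshold, the time is $\exp(O(n^b+n\varepsilon^2))$. The method guesses a few labels and evaluates a polynomial indexed by trees of polynomial depth. We also prove a lower bound at and below the threshold: given $m$ revealed labels, polynomials of degree $D$ have squared correlation $O(mD/n)$ with an unrevealed label whenever $D^2(D+m)\le cn$.

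**Keywords:** community detection; weak signal networks; stochastic blockmodel; Kesten–Stigum threshold; low-degree polynomials.

## 1 Introduction

Spectral methods for community detection rely on a few informative eigenvalues separating from the rest. Jin, Ke and Luo (2018) call a network with $K$ communities a *weak signal network* when its $K$-th and $(K+1)$-th eigenvalues are close. Qing and Wang (2020) cluster such networks with $K+1$ weighted eigenvectors and obtain good empirical results. Their error bound, however, assumes that the $K$-th population eigenvalue exceeds the noise level. This leaves open what can be recovered once the separation is gone.

In the sparse stochastic blockmodel (SBM), the separation ends at the Kesten–Stigum threshold $\rho=1$, where $\rho$ is the signal-to-noise ratio defined in Section 3. Decelle et al. (2011) predicted that this threshold governs efficient recovery. For $\rho>1$, polynomial-time algorithms are known (Massoulié 2014; Mossel, Neeman and Sly 2018; Abbe and Sandon 2018; Dong and McKenzie 2026). For $\rho\le1$, the non-backtracking matrix has no outlier besides its Perron eigenvalue (Bordenave, Lelarge and Massoulié 2018).

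For $\rho\le1$, recovery is impossible when $K=2$ (Mossel, Neeman and Sly 2015), when $K=3,4$ and the degree is large (Mossel, Sly and Sohn 2023), and when $K=3$ at every degree (OpenAI 2026). With more communities, exhaustive search can cross the threshold (Banks et al. 2016; Abbe and Sandon 2018). For fixed $\rho<1$, low-degree conjectures imply that nearly exponential time is needed (Ding et al. 2025; Li 2026). Polynomials of degree $n^\delta$ provably fail there, for some constant $\delta>0$ (Sohn and Wein 2025; Chin et al. 2025). At $\rho=1$, with fixed $K$ and bounded degree, we know of no earlier algorithm running in time $\exp(n^{1-c})$.

This paper treats the boundary case for the symmetric assortative model with known parameters.

* For every $K\ge5$ and $d>1$, weak recovery at $\rho=1$ takes time $\exp(O(n^b))$ for some $b<1$. The exponent approaches $1/3$ as $K$ grows (Theorem 1).
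* For $\rho\le1$, polynomials of degree $cn^{1/3}$ fail (Theorem 2). Given a fraction $\alpha\to0$ of the labels, with $\alpha\ge n^{b-1}$, the least successful degree at $\rho=1$ is $\alpha^{-1/2-O(1/\log K)}$ (Corollary 1).

Several ingredients have precedents. The change of behavior at $K=5$ is due to Sly (2011) on trees, and its two-class form appears in Caltagirone, Lelarge and Miolane (2018). Revealed labels were studied by Zhang, Moore and Zdeborová (2014) and Kanade, Mossel and Schramm (2016). Sums over self-avoiding walks and trees appear in Hopkins and Steurer (2017) and Sohn and Wein (2025). Guessing part of the signal follows Ding et al. (2019), and deleting a neighborhood before a local refinement follows Mossel, Neeman and Sly (2016). Theorem 2 uses the dual certificate method of Sohn and Wein. The main new step is a second moment bound for trees with $o(n^{1/3})$ vertices.

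Section 2 gives the motivation, and Section 3 describes the model and the algorithm. Section 4 states the results, Section 5 concludes, and the Appendix contains the proofs.

## 2 Motivation

This section is heuristic. At the threshold, the community information is spread over many directions near the spectral edge. Qing and Wang keep one additional direction and weight it by its eigenvalue. We keep a whole band of directions, by summing paths of many lengths with decaying weights.

Suppose a vector has a small correlation $a$ with the standardized indicator of one community. Averaging it over paths of length about $1/a$ raises the correlation to $\sqrt a$. Squaring the entries then lowers it to $\kappa a/\sqrt2$, where
$$\kappa=\frac{K-2}{\sqrt{K-1}}$$
is the skewness of the indicator. The two operations together gain a constant factor exactly when $\kappa^2>2$, that is, when $K\ge5$.

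Guessing $na^2$ labels provides the initial correlation, and the paths have length about $1/a$. These two costs balance at $a=n^{-1/3}$. The difficulty is that a sparse graph resembles a tree only to depth $O(\log n)$, so a local coupling cannot justify the calculation.

## 3 Problem setup and the TPC algorithm

The positive constants $c,C$ may depend on $K$, $d$ and the tuning exponents, and may change between lines. "With high probability" means with probability tending to one. Running time counts arithmetic operations.

### 3.1 The sparse stochastic blockmodel

Fix $K\ge2$ and $d>1$. The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform in $\mathbb Z_K$. Put
$$k(\sigma,\sigma')=K\mathbf 1\{\sigma=\sigma'\}-1,\qquad x(\sigma)=\frac{k(\sigma,0)}{\sqrt{K-1}}.$$
Then $\mathbb Ex=0$ and $x^2=1+\kappa x$. For a pair $e=\{i,j\}$, write $k_e=k(\sigma_i,\sigma_j)$.

**Definition 1.** Under $SBM(n,K,p,\lambda)$, the edges are independent given the labels, and
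$$\Pr(A_e=1\mid\sigma)=P_e=p(1+\lambda k_e).$$
We assume that $np\to d$, $\lambda>0$ and $\rho:=np\lambda^2=1-\varepsilon\le1$.

This is the degree-corrected model with all degree parameters equal. The Hamming error rate of an estimate is
$$\mathrm{Hamm}_n(\hat\sigma,\sigma)=\min_\pi\frac1n\sum_i\mathbf 1\{\hat\sigma_i\ne\pi(\sigma_i)\},$$
where $\pi$ ranges over permutations of the labels. *Weak recovery* means an error rate of at most $1-1/K-c$ with high probability.

For $K\ge5$, define
$$\gamma_K=\frac{\log(2\kappa^2)}{\log(\kappa^2/2)},\qquad b_K=1-\frac2{3\gamma_K}.$$

### 3.2 The algorithm: TPC

Let the seed set $S$ contain each node independently with probability $\alpha$. Set
$$\zeta_i=\mathbf 1\{i\in S\}/\alpha,\qquad y_i=\zeta_ix(\sigma_i),\qquad Y_e=\lambda(A_e-p)/\rho .$$
A *tip* of a rooted tree is a vertex without children. For a rooted tree $\tau$ and a node $v$, let
$$X_\tau(v)=\sum_{\phi}\ \prod_{e\in E(\tau)}Y_{\phi(e)}\prod_{\text{tips }i}y_{\phi(i)},$$
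where $\phi$ ranges over injections of $V(\tau)$ into the node set that send the root to $v$. Extend this definition linearly to combinations of trees.

Let $\bullet$ be the one-vertex tree. The linear operation $\mathcal P$ places a new root above one tree, and the bilinear operation $\mathcal Q$ places a new root above two trees. Fix $1<r<\kappa/\sqrt2$, and take the constants $\Lambda,a_*,C_0$ from Lemma 1. Put $a_j=r^j\sqrt\alpha$ and $L_j=\lceil\Lambda/a_j\rceil$, and let $J$ be the last index with $a_J\le a_*$. Define
$$u_0=\bullet,\qquad g_j=\sum_{s=1}^{L_j}w_{j,s}\mathcal P^su_j,\qquad u_{j+1}=\kappa^{-1}\mathcal Q(g_j,g_j), \tag{1}$$
where $w_{j,s}\propto e^{-a_js}$ and $\sum_sw_{j,s}=1$. Our statistic is $X=X_{g_J}$.

We also use a local rule. It assigns to a vertex whose children have values $h_i$ the value
$$h=\frac{d^{-1/2}\sum_ih_i+t\big(d^{-1}\sum_{i\ne i'}h_ih_{i'}-1\big)}{1+\kappa t}. \tag{2}$$
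For each integer $M$, Lemma 2 supplies a depth $R$ and one parameter $t$ per generation. It also supplies a constant $B$ that does not depend on $M$.

Tree polynomial clustering (TPC) proceeds as follows.

**TPC.** Input: $A$, the model parameters, and $b\in(b_K,1)$. Output: labels $\hat\sigma$.

Choose $\gamma\in(\gamma_K,\frac2{3(1-b)})$ and put
$$r=2^{1/(\gamma-1)},\qquad \alpha=\max\{n^{b-1},(2C_0\varepsilon)^2\},\qquad\delta=\sqrt\alpha/(2C_0).$$

**Step 1.** Move each edge independently to a test set with probability $\delta$. Draw $S$, and abort if $|S|>2\alpha n$. Steps 2 and 3 use the remaining graph, with its parameters $(1-\delta)p$ and $\lambda$.

**Step 2.** List the $2^{|S|}$ possible vectors $(x(\sigma_i))_{i\in S}$.

**Step 3.** For every listed guess and every integer $M\le\log n$, build a candidate $z\in[-1,1]^n$. Split the nodes into fixed groups of size $M$, and give leftover nodes the value zero. For each group $I$:

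1. Let $U$ be the set of nodes within distance $R-1$ of $I$. If $|U|>\log n$, or $U$ does not induce a forest of $M$ trees, set $z=0$ on $I$ and go to the next group.
2. Pad $U$ with uniformly random nodes to size $\lceil\log n\rceil$. Delete the padded set, and call the remaining graph the *core*.
3. Compute $X$ on the core, using the guess, and subtract its average.
4. Treat the core neighbors of each node at depth $R-1$ as its children. Apply (2) up to each root $v\in I$, and let $z_v$ be $h_v/(4KB)$ clipped to $[-1,1]$.

**Step 4.** Write $\bar z$ for $z$ minus its average. Select the candidate that maximizes $\sum\bar z_i\bar z_j$ over the test edges $\{i,j\}$. Independently for each $i$, set $\hat\sigma_i=0$ with probability $(1+z_i)/2$, and $\hat\sigma_i=1$ otherwise.

## 4 Theoretical results

### 4.1 Population analysis of TPC

Give each vertex of an abstract tree an independent copy of $(\sigma_i,\zeta_i)$. A *patch* is a pair $(F,\varphi)$, where $F$ is a finite rooted tree and $\varphi$ is a function of the variables on $F$. We use formal sums of patches, linear in $\varphi$, and identify isomorphic patches. Define
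$$\langle(F,\varphi),(F',\varphi')\rangle=\sum_\pi\mathbb E\Big[\varphi\cdot(\varphi'\circ\pi)\prod_{e\in E(F)}\frac{1+\lambda k_e}\rho\Big], \tag{3}$$
where $\pi$ ranges over the root-preserving isomorphisms between $F$ and $F'$.

We identify a tree $\tau$ with $\sum_F(F,\varphi_{\tau,F})$. Here $F$ ranges over the subtrees containing the root, and
$$\varphi_{\tau,F}=\mathbb E\Big[\prod_{e\in E(\tau)\setminus E(F)}k_e\prod_{\text{tips }i\text{ of }\tau}y_i\ \Big|\ \text{variables on }F\Big].$$
For a combination $f$ of trees, $\|f\|^2=\langle f,f\rangle$ is the population version of $\mathbb EX_f(v)^2$. It counts only the pairs of embeddings whose overlap is connected.

**Lemma 1.** *Let $K\ge5$ and $1<r<\kappa/\sqrt2$. There are constants $\Lambda,a_*\in(0,\infty)$ with $a_*<1$, and $C_0,C$, with the following property. If $\alpha\to0$, $\varepsilon\le\sqrt\alpha/C_0$ and $n$ is large, then for all $j\le J$,*
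$$\|u_j\|\le a_j^{-1},\qquad\Big\|\sum_{s=0}^{L_j}\mathcal P^su_j\Big\|\le Ca_j^{-3/2},\qquad\|g_j\|^2\le2a_j^{-1}.$$

For the next lemma, consider the Galton–Watson tree with Poisson$(d)$ offspring. A child of a vertex labeled $\sigma$ has label $\sigma'$ with probability $(1+d^{-1/2}k(\sigma,\sigma'))/K$.

**Lemma 2.** *Let $K\ge5$. There is $B=B(K,d)$ such that, for every $M$, one can compute a depth $R\ge1$ and parameters for (2) with the following property. Suppose that, given the labeled tree, the values at depth $R$ are independent, with laws depending only on their own labels. Suppose these laws have means $x(\sigma)$ and second moments at most $M$. Then, given its label $\sigma$, the root value has mean $x(\sigma)$ and second moment at most $B$.*

### 4.2 Characterization of the vector $X$

Put $N=2^J/\sqrt\alpha$. Every tree in $g_J$ has $2^J$ tips and at most $\sum_j2^{J-j}(L_j+1)\le CN$ vertices. If $r=2^{1/(\gamma-1)}$, then
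$$N\le\alpha^{-\gamma/2}. \tag{4}$$
Write $\chi_t(\sigma)=\exp(2\pi\mathrm it\sigma/K)$ for $t\in\mathbb Z_K$.

**Lemma 3.** *Assume the conditions of Lemma 1 and $N^3=o(n)$. Compute $X$ with the true seed values on a fixed node set $V$ with $|V|\ge n-\lceil\log n\rceil$. Then:*

*(a) $\mathbb EX(v)^2\le C$ and $\mathbb E[x(\sigma_v)X(v)]\to1$ for $v\in V$;*

*(b) $n^{-1}\sum_{v\in V}\chi_t(\sigma_v)X(v)\to(K-1)^{-1/2}$ in probability, for each $t\neq0$.*

### 4.3 Bound on the Hamming error rate of TPC

**Theorem 1.** *Fix $K\ge5$, $d>1$ and $b\in(b_K,1)$. Under $SBM(n,K,p,\lambda)$ with known parameters and $\varepsilon\to0$, TPC runs in time $\exp(O(n^b+n\varepsilon^2))$. With high probability,*
$$\mathrm{Hamm}_n(\hat\sigma,\sigma)\le1-\frac1K-c,$$
*where $c=c(K,d)>0$.*

The theorem includes the threshold itself, $\varepsilon=0$. The exponent satisfies $b_K=1/3+O(1/\log K)$, and some rounded values are listed below.

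| $K$ | 5 | 6 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| $b_K$ | 0.948 | 0.831 | 0.681 | 0.509 | $1/3$ |

### 4.4 Lower bound for polynomial estimators

**Theorem 2.** *Fix $K\ge2$ and $d>1$. Under $SBM(n,K,p,\lambda)$, condition on the labels of a set $S$ of $m\ge1$ nodes, and let $o\notin S$. There are constants $c,C$ such that, if $n$ is large and $D^2(D+m)\le cn$, every polynomial $f$ of degree at most $D$ in $A$ satisfies*
$$\big(\mathbb E[f\,x(\sigma_o)]\big)^2\le C\,\frac{mD}n\,\mathbb Ef^2 .$$
*The coefficients of $f$ may depend arbitrarily on $S$ and its labels.*

By symmetry, the case $m=1$ is the unsupervised problem of deciding whether two given nodes share a community. It shows that degree $cn^{1/3}$ is insufficient for that problem.

**Corollary 1.** *Let $K\ge5$, $\rho=1$, $b\in(b_K,1)$ and $\gamma>\gamma_K$. Reveal each label independently with probability $\alpha$, where $n^{b-1}\le\alpha\to0$. Some polynomial of degree $O(\alpha^{-\gamma/2})$ has correlation with $x(\sigma_o)$ bounded away from zero. Every polynomial of degree at most $c\alpha^{-1/2}$ has correlation tending to zero.*

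## 5 Discussion

With at least five communities, the threshold point of the sparse assortative SBM admits an algorithm far faster than the nearly exponential time conjectured at any fixed $\rho<1$. For large $K$, its exponent approaches the exponent $1/3$ in the degree lower bound.

We have not obtained polynomial time, and TPC is not a practical procedure. Theorem 2 does not exclude a faster algorithm, because operations such as matrix inversion reach high degree cheaply. Disassortative models and unknown degree parameters are also not covered. Both break the positivity used to prove Lemma 3.

## Appendix: proofs

### A.1 Two properties of patches

**Positivity.** Call a function *Fourier-positive* if it is a nonnegative combination of products of characters $\chi_t(\sigma_i)$ and powers of the $\zeta_i$. This class is closed under products and under integrating out variables. Its members have nonnegative expectation. We have
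$$k(\sigma,\sigma')=\sum_{t\ne0}\chi_t(\sigma)\chi_{-t}(\sigma'),\qquad x=(K-1)^{-1/2}\sum_{t\ne0}\chi_t,$$
so the class contains $k$, $x$, $y$ and $1+\lambda k$.

Write $\varphi\preceq\psi$ if $\psi-\varphi$ is Fourier-positive, and extend this order to sums of patches. The pairing (3) is nonnegative and monotone on Fourier-positive sums. The expansions above also give
$$k(\sigma,\sigma')\preceq(K-1)\,x(\sigma)x(\sigma'). \tag{5}$$

**Changing the root.** Let $\langle\cdot,\cdot\rangle_*$ be (3) with the sum taken over all isomorphisms, whether or not they preserve the root. Let $\Psi$ be a real sum of patches. Choose one representative $H$ of each isomorphism class of unrooted trees. For $o\in V(H)$, let $\Phi_{H,o}$ be the sum of the patch functions of $\Psi$, transported along all isomorphisms onto $H$ that send the root to $o$. Write $\mathbb E_H$ for expectation with the weight in (3). Then
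$$\|\Psi\|^2=\sum_H\frac{\sum_o\mathbb E_H\Phi_{H,o}^2}{|\mathrm{Aut}\,H|},\qquad\|\Psi\|_*^2=\sum_H\frac{\mathbb E_H(\sum_o\Phi_{H,o})^2}{|\mathrm{Aut}\,H|}. \tag{6}$$
Indeed, each isomorphism between two patches factors through $H$ in exactly $|\mathrm{Aut}\,H|$ ways.

Both forms are therefore positive semidefinite. If each $H$ has at most $\ell$ vertices $o$ with $\Phi_{H,o}\neq0$, then Cauchy–Schwarz gives
$$\|\Psi\|_*^2\le\ell\,\|\Psi\|^2. \tag{7}$$

### A.2 Proof of Lemma 1

For a tree $\tau$, let $\mu_\tau(\sigma)$ be the expectation of $\prod_ek_e\prod_{\text{tips}}y_i$ given the root label $\sigma$, and extend linearly. Then
$$\mu_{\mathcal Pf}=\mu_f-\mathbb E\mu_f,\qquad\mu_{\mathcal Q(g,g)}=\mu_{\mathcal Pg}^2.$$
By induction, $\mu_{\mathcal P^su_j}=x$ for $s\ge1$, and $\mu_{g_j}=x$.

Let $[f,h](\sigma)$ be the pairing (3) conditioned on the root label. By the argument for (6), it is positive semidefinite for each $\sigma$, and $\mu_f^2\le[f,f]$. Hence
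$$|[f,h]|\le K\|f\|\|h\|,\qquad|\mu_f|\le\sqrt K\|f\|.$$
By symmetry among the nonzero labels, $[f,h]=\langle f,h\rangle+\langle f,h\rangle_x\,x$, where $\langle f,h\rangle_x=\mathbb E(x[f,h])$. Both coefficients are nonnegative for nonnegative combinations of trees. Put
$$W(f,h)=\rho^{-1}\big(\langle f,h\rangle+\lambda\langle f,h\rangle_x\,x\big).$$
Classifying the terms of (3) by which root edges are shared gives, for $g=g_j$,
$$\begin{aligned}
[\mathcal Pf,\mathcal Ph]&=\mu_{\mathcal Pf}\mu_{\mathcal Ph}+W(f,h),\\
[\mathcal Q(g,g),\mathcal Pf]&=x^2\mu_{\mathcal Pf}+2xW(g,f),\\
[\mathcal Q(g,g),\mathcal Q(g,g)]&=x^4+4x^2W(g,g)+2W(g,g)^2 .
\end{aligned}\tag{8}$$
Since $\lambda/\rho\to d^{-1/2}$, we may fix $\nu<1$ with $\lambda/\rho\le\nu$. If $\mu_{\mathcal Pf}=\mu_{\mathcal Ph}=x$, iterating the first identity gives
$$\langle\mathcal P^tf,\mathcal P^th\rangle\le\rho^{-t}\big(t+\langle f,h\rangle\big),\qquad\langle\mathcal P^tf,\mathcal P^th\rangle_x\le C+\nu^t\langle f,h\rangle_x. \tag{9}$$

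Choose $\eta>0$ with $(1+\eta)^6\le\min\{2,\kappa/(\sqrt2r)\}$. Choose $\Lambda$ with $\coth(\Lambda/2)\le1+\eta$. Then take $C_0$ large enough that $\rho^{-L_j}\le1+\eta$ for all $j\le J$. The constant $a_*$ is chosen last, and the constants below do not depend on it.

Drop the index $j$, write $u^s=\mathcal P^su$, and use primes for level $j+1$. We prove by induction that
$$\text{(i) }\|u\|\le a^{-1},\qquad\text{(ii) }|[u,\mathcal Pf]|\le C_1a^{-1/2}\|f\|\ \text{ for all }f,\qquad\text{(iii) }\sum_{t=1}^L\langle u,u^t\rangle\le C_2a^{-3/2}.$$
For $u=\bullet$, these follow from $\|\bullet\|^2=1/\alpha$ and $[\bullet,\mathcal Pf]=x\mu_{\mathcal Pf}$.

Assume (i)–(iii) at level $j$. For small $a_*$, we have $\|u\|^2+2\sum_{t=1}^L\langle u,u^t\rangle\le(1+\eta)a^{-2}$. By (9), any nonnegative weights $w_0,\dots,w_L$ then satisfy
$$\Big\|\sum_sw_su^s\Big\|^2\le(1+\eta)\Big(\sum_{s,t}w_sw_t\min(s,t)+(1+\eta)a^{-2}\sum_sw_s^2\Big).$$
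In particular, $\bar u=\sum_{s=0}^Lu^s$ has $\|\bar u\|\le Ca^{-3/2}$.

The weights in (1) satisfy $w_s\le Ca$ and
$$\sum_sw_s^2=\frac{\tanh(a/2)}{\tanh(aL/2)}\le\frac{(1+\eta)a}2,\qquad\sum_{s,t}w_sw_t\min(s,t)\le\frac1{1-e^{-2a}}\le\frac{1+\eta}{2a}.$$
Hence $\|g\|^2\le(1+\eta)^3/a$. This proves the bounds of the lemma at level $j$.

*Property (i) at level $j+1$.* By (9),
$$\langle g,g\rangle_x\le C+Ca^2\langle u,\bar u\rangle_x\le Ca^{-1/2}.$$
For small $a_*$, it follows that $0\le W(g,g)\le(1+\eta)^5/a$. The last identity in (8) then gives
$$\|u'\|\le\frac{\sqrt2(1+\eta)^6}{\kappa a}\le\frac1{a'}.$$

*Property (ii).* This follows from the second identity in (8) and $\|g\|^2\le2r/a'$. The constant $C_1$ depends only on $K$ and $r$.

*Property (iii).* By (8), for $t\ge0$,
$$\langle u',\mathcal P^{t+1}u'\rangle=1+\frac{2\lambda}{\kappa\rho}\langle g,\mathcal P^tu'\rangle_x .$$
By (9) and (i), $\|\mathcal P^tu'\|\le C/a$ for $t\le L'$. Split $g=\sum_sw_su^s$ at $s=t$, apply (9), and use (ii) at level $j$:
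$$\langle g,\mathcal P^tu'\rangle_x\le C+Ca\sum_{s<t}\nu^s\langle u,\mathcal P^{t-s}u'\rangle_x+Ca\,\nu^t\langle\bar u,u'\rangle_x\le Ca^{-1/2}+C\nu^ta^{-3/2}.$$
Summing over $t<L'$ proves (iii). The resulting constant does not depend on the previous $C_2$, so the induction closes. ∎

### A.3 Proof of Lemma 2

In this proof, let $\lambda=d^{-1/2}$. Suppose the children have conditional mean $x$ and conditional second moment $\varphi$, viewed as functions of their labels. Put $W=\mathbb E\varphi+\lambda(\varphi-\mathbb E\varphi)$.

By the moment formulas for Poisson sums, (2) has conditional mean $(x+t(x^2-1))/(1+\kappa t)=x$. Its conditional second moment is
$$\varphi'=x^2+\frac{W(1+2tx)^2+2t^2W^2}{(1+\kappa t)^2}. \tag{10}$$
This map is increasing in $\varphi\ge0$. We may therefore start from $\varphi\equiv M$, and may increase $M$.

Write $\varphi=v+\psi$ with $v=\mathbb E\varphi$, and choose $t=\kappa/(2v)$. Let $B_0=(3\kappa\sqrt K+1)/(1-\lambda)$. If $|\psi|\le B_0$, expanding (10) gives
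$$\varphi'=v-(\kappa^2/2-1)+\lambda\psi+3\kappa x+O(1/v).$$
So there is $v_0=v_0(K,d)$ such that, while $v>v_0$, each generation preserves $|\psi|\le B_0$ and lowers $v$ by at least $(\kappa^2-2)/4>0$. Start with $M>v_0$, and stop when $v\le v_0$. The lemma holds with $B=v_0+B_0$. ∎

### A.4 Proof of Lemma 3

Each tree in $g_J$ has $2^{J-j}$ *branches* of level $j$, arranged in a fixed binary pattern. A branch of level $j$ is a path whose length lies in $[1,L_j]$. The coefficient of the tree is a product of one factor per branch, depending only on the level and length of that branch.

Give the vertex at height $s\ge0$ above the bottom of branch $\beta$ the *address* $(\beta,s)$. If $\beta$ has level $j$, then summing over the possible subtrees rooted at this vertex gives $\mathcal P^su_j$.

**Gluing two embeddings.** Direct calculation gives
$$\mathbb E[Y_e\mid\sigma]=\frac{k_e}n,\qquad\mathbb E[Y_e^2\mid\sigma]=\frac{1-p+(1-2p)\lambda k_e}{\rho n}\preceq\frac{1+\lambda k_e}{\rho n}.$$
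Thus every pair of embeddings contributes a nonnegative amount to $\mathbb EX(v)^2$.

The shared vertices and shared edges of a pair form a forest. Suppose this forest has $q$ components besides the one containing $v$. Then the number of placements, multiplied by the powers of $1/n$ from the edges, is at most $n^{-q}$.

For a tuple of addresses $\omega=(\omega_1,\dots,\omega_q)$, define $T_\omega$ as follows. Sum over the trees $\tau$ of $g_J$, with their coefficients. Sum also over vertex-disjoint subtrees $F_0,\dots,F_q$ of $\tau$, where $F_0$ contains the root and the top vertex of $F_i$ has address $\omega_i$. The summand is $(F_0,\dots,F_q;\varphi)$, where
$$\varphi=\mathbb E\Big[\prod_{e\notin\bigcup E(F_i)}k_e\prod_{\text{tips}}y_i\ \Big|\ \text{variables on }\textstyle\bigcup F_i\Big].$$
Pair such objects as in (3), summing over isomorphisms $F_i\to F_i'$. Only the isomorphism with $i=0$ must preserve the root. Then
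$$\mathbb EX(v)^2\le\sum_{q\ge0}\frac1{q!\,n^q}\sum_{\omega,\omega'}\langle T_\omega,T_{\omega'}\rangle. \tag{11}$$
Every actual overlap appears on the right, once for each ordering of its $q$ components. All additional terms are nonnegative.

**Detaching the components.** For an address $(\beta,s)$ of level $j$, let $\Psi_{(\beta,s)}$ be the patch sum of $\mathcal P^su_j$, with every function multiplied by $(K-1)x(\sigma_{\rm root})$. We claim that
$$T_\omega\preceq g_J\otimes\Psi_{\omega_1}\otimes\cdots\otimes\Psi_{\omega_q}. \tag{12}$$

Choose $\omega_i=(\beta,s)$ with no other address of $\omega$ below it. Let $w$ be its vertex and $w'$ the parent of $w$. No other $F_l$ meets the subtree rooted at $w$, and the edge $ww'$ belongs to no $F_l$.

Fix all data outside this subtree. Summing over the subtree and over $F_i$ gives $k(\sigma_{w'},\sigma_w)$ times the patch sum of $\mathcal P^su_j$. By (5), this is dominated by $x(\sigma_{w'})\Psi_{\omega_i}$.

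The factor $x(\sigma_{w'})=\mu_{\mathcal P^{s+1}u_j}(\sigma_{w'})$ is exactly what the subtree and the edge $ww'$ contribute when the subtree meets no patch. Summing over the outside data therefore gives a subsum of $T_{\omega\setminus\omega_i}$, tensored with $\Psi_{\omega_i}$. Induction on $q$ proves (12).

Let $\Psi$ be the sum of $\Psi_{(\beta,s)}$ over all addresses. By (11) and (12),
$$\mathbb EX(v)^2\le\|g_J\|^2\exp\big(\|\Psi\|_*^2/n\big). \tag{13}$$

**The norm of $\Psi$.** Split $\Psi=\Psi'+\Psi''$ according to whether $s\ge1$ or $s=0$. Lemma 1 gives
$$\|\Psi'\|\le C\sum_j2^{J-j}a_j^{-3/2}\le C2^Ja_0^{-3/2},\qquad\|\Psi''\|\le C2^Ja_0^{-1}.$$
In a patch of $\Psi'$, the root has degree at most one, and the patch has at most $2^J+1$ such vertices. A patch of $\Psi''$ has at most $CN$ vertices in total. Since $N=2^J/a_0$, inequality (7) gives
$$\|\Psi\|_*^2\le C\big(2^J\cdot4^Ja_0^{-3}+N\cdot4^Ja_0^{-2}\big)\le CN^3=o(n).$$
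As $\|g_J\|^2\le2r/a_*$, inequality (13) proves the first claim in (a).

For the mean, each tree contributes its population value $\mu_\tau$, multiplied by a counting factor $1-O(N(N+\log n)/n)$. The population values are Fourier-positive, and their weighted sum is $x$. This proves the second claim in (a).

**Part (b).** Let $Z_t$ be the average in (b). The same count gives $\mathbb EZ_t\to\mathbb E[\chi_tx]=(K-1)^{-1/2}$.

Expand $\mathbb E|Z_t|^2$ as in (11), now without a distinguished component $F_0$. An overlap with $q$ components again carries a factor of at most $n^{-q}$. The term $q=0$ is at most $1/(K-1)$.

For $q\ge1$, dominate the root factors $\chi_{\pm t}$ by $\sqrt{K-1}\,x$, and detach the components as above. If $w$ is the root, its factor $x(\sigma_w)$ is already present, and the patch-free contribution is $\mathbb Ex^2=1$. So the same domination holds in that case. The terms with $q\ge1$ therefore sum to at most
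$$(K-1)\big(e^{\|\Psi\|_*^2/n}-1\big)=o(1).$$
Hence $\operatorname{Var}Z_t\to0$. ∎

### A.5 Proof of Theorem 1

**Parameters and running time.** The graph left after Step 1 is an SBM whose signal-to-noise ratio is at least $1-\varepsilon-\delta\ge1-\sqrt\alpha/C_0$. By (4), $N\le n^{\gamma(1-b)/2}\le n^{1/3-c}$. Thus Lemmas 1 and 3 apply to this graph.

With high probability, $|S|\le2\alpha n$. Direct enumeration evaluates $X$ in time $\exp(O(N\log n))$. Since $b>1/3$, the total time is $\exp(O(\alpha n))$, as claimed.

**A good candidate exists.** Use the correct guess in Step 2. Fix $M$, and hence $R$, and consider one group $I$. Its labeled neighborhood of depth $R-1$ converges in law to $M$ independent copies of the tree in Lemma 2.

Condition on this neighborhood being a given finite labeled forest on a given node set, and condition on the padding. Outside the forest, the only constraint is that nodes of depth less than $R-1$ have no further neighbors. If there are $l$ such nodes, this constraint has probability $e^{-dl}+o(1)$ given the labels, whenever the label frequencies are $1/K+o(1)$. Given the labels, it is independent of the seeds and of all other edges.

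Hence, up to $o(1)$ in total variation, the core is an SBM on $n-\lceil\log n\rceil$ nodes that is independent of the forest. Given the core, the nodes at depth $R-1$ choose their core neighbors independently. At a further cost of $o(1)$, these choices may be replaced by Poisson processes with intensities $P_e$.

Let $\bar X$ be the centered statistic on the core. By Lemma 3, Fourier inversion and Markov's inequality, with probability at least $1-C/M-o(1)$ we have
$$\frac Kn\sum_{\sigma_w=\sigma}\bar X(w)=x(\sigma)+o(1),\qquad\frac Kn\sum_{\sigma_w=\sigma}\bar X(w)^2\le M\qquad\text{for every }\sigma .$$
Given such a core, the $M$ roots have independent pairs $(\sigma_v,h_v)$. The first two conditional moments of $h_v$ are continuous functions of the displayed sums and the model parameters. By Lemma 2, they equal $x(\sigma_v)+o(1)$ and are at most $B+o(1)$, respectively.

Clipping $h_v$ at $4KB$ changes its conditional mean by at most $1/(4K)+o(1)$. So $z_vx(\sigma_v)$ has expectation at least $c_1=1/(8KB)$ for large $n$. By Chebyshev's inequality, its average over $I$ is at least $c_1/2$ with probability at least $1-C/M-o(1)$.

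Apply Markov's inequality to the fraction of groups that fail. With probability at least $1-C/M-o(1)$,
$$\frac1n\sum_vz_vx(\sigma_v)\ge\frac{c_1}4 . \tag{14}$$
Every fixed $M$ is eventually included in Step 3. Therefore, with high probability, some candidate satisfies (14).

**Selection.** Define
$$\mathcal H(z)=\frac1{n^2}\sum_{i,j}k(\sigma_i,\sigma_j)\bar z_i\bar z_j=K\sum_{\sigma}\Big(\frac1n\sum_{\sigma_i=\sigma}\bar z_i\Big)^2.$$
By Cauchy–Schwarz, (14) implies $\mathcal H(z)\ge c_1^2/16-o(1)$.

Condition on the labels, the remaining graph and the list of candidates. The remaining graph has $O(n)$ edges with high probability. Each of its non-edges is independently a test edge, with probability $\delta P_e(1+O(1/n))$. Since $\sum_i\bar z_i=0$, the score of $z$ has conditional mean
$$\tfrac12\delta p\lambda n^2\,\mathcal H(z)+O(\delta).$$
For fixed $t\in(0,1)$, Bernstein's inequality bounds the probability of a deviation $t\delta n$ by $2e^{-ct^2\delta n}$. The list has size $e^{O(\alpha n)}$, and $\alpha=o(\delta)$. A union bound shows that, with high probability, the selected candidate has $\mathcal H(z)\ge c_1^2/32$.

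Consequently, there are two communities on which the averages of $z$ differ by at least a constant $c_2=c_2(K,d)>0$. Match the one with the larger average to output label $0$, and the other to label $1$. The expected agreement after rounding is at least $(1+c_2/2)/K-o(1)$. Hoeffding's inequality completes the proof. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

**The certificate.** Put $k_0=k(\sigma_o,0)$. For edge sets $F\subseteq H$, let
$$Z_F=\mathbb E\prod_{e\in F}(1+\lambda k_e),\qquad\Gamma_{F,H}=Z_F^{-1}\,\mathbb E\Big[\prod_{e\in F}(1+\lambda k_e)\prod_{e\in H\setminus F}k_e\Big].$$
Since $\Gamma_{H,H}=1$, the equations
$$\sum_{F\subseteq H}c_F\Gamma_{F,H}=\mathbb E\Big[k_0\prod_{e\in H}k_e\Big] \tag{15}$$
define numbers $c_H$ recursively, with $c_\emptyset=0$. Set
$$\Xi=\sum_{|F|\le D}\frac{\lambda^{|F|}c_F}{Z_F}\prod_{e\in F}\frac{A_e-P_e}{1-P_e}.$$
By (15), $\Xi$ and $k_0$ have the same inner product with $\prod_{e\in H}(A_e-p)$ whenever $|H|\le D$. Hence $\mathbb E[fk_0]=\mathbb E[f\Xi]$, and it suffices to show that $\mathbb E\Xi^2\le CmD/n$.

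The terms of $\Xi$ are orthogonal given the labels. Using $p\lambda^2\le1/n$ and $(1-Kp)^{-D}\le2$, we obtain
$$\mathbb E\Xi^2\le2\sum_{|H|\le D}\frac{c_H^2}{n^{|H|}Z_H}. \tag{16}$$

**The support of $c_H$.** Merge the nodes of $S$ into one vertex $*$, and add a marked edge $\{o,*\}$ carrying $k_0$. Call the resulting multigraph $H^+$. Say that a nonempty $H$ is *admissible* if $H^+$ is loopless and 2-connected, where parallel edges count as a cycle.

Give $*$ the label zero. Each $k_e$ is then a function of the label difference along $e$. Differences in distinct blocks of $H^+$ are independent, as one sees by choosing a spanning forest.

We claim that $c_H=0$ unless $H$ is admissible. Let $H$ be nonempty and inadmissible, and let $H_1\subsetneq H$ consist of its edges in the block of the marked edge. By induction, every proper subset $F$ with $c_F\ne0$ lies in $H_1$. By independence, equation (15) for $H$, without its term $c_H$, is equation (15) for $H_1$ multiplied by $\mathbb E\prod_{H\setminus H_1}k_e$. Hence $c_H=0$.

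**The size of $c_H$.** An *ear* is a path with two distinct old endpoints and new interior vertices. We use the standard fact that a 2-connected multigraph can be built by adding ears, starting from any edge or any 2-connected subgraph. Let $H$ be admissible. Let $h$ be the number of ears needed to build $H^+$ from the marked edge, and let $\mathcal E(H)$ be the number of such ordered ear decompositions.

Integrating out the interior of a last ear of length $l$ in $Z_H$ leaves a factor $1+\lambda^lk\ge1-\lambda$. Therefore $Z_H\ge(1-\lambda)^h$.

Next, suppose that $H$ is obtained from an admissible $F$ by adding $i$ ears. Expand $\prod_{H\setminus F}k_e$ in characters, and integrate out the new vertices. Only frequencies that are conserved at each new vertex survive. Working backward from the last ear, these are determined by one nonzero frequency per ear. Hence $|\Gamma_{F,H}|\le K^i$. Similarly, the right side of (15) has modulus at most $K^{h+1}$.

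Unrolling (15) expresses $c_H$ as a sum over chains of admissible sets ending at $H$. Each term has modulus at most $K^{h+1}$. Every chain refines to an ear decomposition, and each decomposition refines at most $2^h$ chains. Thus
$$|c_H|\le K(2K)^h\mathcal E(H).$$

The partition into ears is determined by choosing, at each vertex other than $o$ and $*$, the two edges of the ear that created it. Since $\binom i2\le3^{i-2}$ for $i\ge2$, and $\sum_v(\deg v-2)=2(h-1)$ in $H^+$, we have $\mathcal E(H)\le9^hh!$.

**Counting.** Consider decompositions with $h$ ears and at most $D$ edges.

* The ear lengths can be chosen in at most $D^h/h!$ ways.
* The first ear joins $o$ to one of the $m$ seeds.
* Each later ear has an endpoint outside $S$, so it has at most $D(D+m)$ choices of endpoints.
* The interior vertices can be chosen in at most $n^{|H|-h}$ ways.

It follows that
$$\sum_{H\text{ with }h\text{ ears},\ |H|\le D}\frac{\mathcal E(H)}{n^{|H|}}\le\frac1{h!}\,\frac{mD}n\Big(\frac{D^2(D+m)}n\Big)^{h-1}.$$
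Substituting into (16) gives
$$\mathbb E\Xi^2\le2K^2\,\frac{mD}n\sum_{h\ge1}\Big(\frac{36K^2}{1-\lambda}\Big)^h\Big(\frac{D^2(D+m)}n\Big)^{h-1}.$$
Since $\lambda\le d^{-1/2}+o(1)$, the series is bounded when $c$ is small. This proves Theorem 2. ∎

For Corollary 1, decrease $\gamma$ if necessary so that $\gamma(1-b)<2/3$. The upper bound then follows from Lemma 3(a) and (4).

For the lower bound, condition on the revealed set and its labels. With probability $1-o(1)$, we have $o\notin S$ and $1\le|S|\le2\alpha n$. By Cauchy–Schwarz, the complementary event contributes $o(1)$ to the correlation. Since $\alpha^{-3/2}\le n$, Theorem 2 applies to $D\le c\alpha^{-1/2}$ when $c$ is small. It bounds the squared correlation on the main event by $C\sqrt\alpha\to0$. ∎
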